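# Joint Data Compression and Caching: An Approximation Scheme for Latency on Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Data produced at the leaves of a tree may be compressed at every hop and cached at one node on the way to a sink. Li, Zafari, Towsley, Leung and Swami asked how to minimize latency in this model under an energy budget, and stated a $1-1/e$ guarantee for the latency *saved*. We approximate the latency itself.

Suppose latency $L$ is achievable with energy consumption $W$. For every fixed $\varepsilon>0$, our deterministic polynomial-time algorithm respects all cache capacities and attains latency at most $(1+\varepsilon)L$ with energy at most $(1+\varepsilon)W+\varepsilon Q$. Here $Q$ is the energy of halving every item once at its source. The tree, item sizes, request rates, capacities and per-node costs are arbitrary. Unless P = NP, the term $\varepsilon Q$ cannot be dropped, and no such scheme exists for general networks.

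## 1 Introduction

A network that collects data can answer requests sooner by caching the data near the sink. Compression lets more data fit in those caches, but it consumes energy. Li et al. [1] formalized the resulting question: what is the least latency that a given energy budget can buy?

Their guarantee, like many in the caching literature, concerns the *gain*: the latency without compression or caching, minus the latency achieved. Gain and latency have the same optimizers, but their approximation ratios are very different. If the optimum removes 99% of the latency, a $(1-1/e)$-approximation of the gain may be 37 times slower than the optimum.

This paper approximates the latency directly. Its contributions are as follows.

- **An approximation scheme on every tree.** If latency $L$ is achievable with energy $W$, we obtain latency $(1+\varepsilon)L$ with energy $(1+\varepsilon)W+\varepsilon Q$ and no capacity violation. The time is polynomial for fixed $\varepsilon$ (Theorem 1).
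- **Optimal latency with slightly more energy.** Suppose that each *source* has a per-bit compression cost at most a constant times its per-bit radio cost. Energy $(1+\varepsilon)W$ then suffices to match the optimal latency for budget $W$, down to any prescribed positive floor (Corollary 2). Nothing is assumed about the other nodes.
- **Hardness beyond these guarantees.** Latency cannot be approximated under an exact budget, and the term $\varepsilon Q$ is needed (Theorem 3). On general networks, the guarantee is NP-hard to meet for some fixed $\varepsilon$ (Theorem 4).

We constrain the energy actually consumed, whereas the program in [1] constrains an upper bound on it. Section 3.5 relates the two. The exponent of our running time grows very quickly with $1/\varepsilon$, so the result concerns approximability and is not a practical algorithm.

Section 2 reviews earlier work. Section 3 gives the model, the main statements and the hardness proofs. Section 4 develops the algorithm, Section 5 completes its analysis, and Section 6 concludes.

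## 2 Related Work

Guarantees of $1-1/e$ for caching gain appear in [3, 4, 5]. Ioannidis and Yeh [5] raise, for their model, the open question of guarantees on the cost itself. Constant factors for cost are known in metric data placement [6, 7]. With constantly many clients, optimal cost is attainable with a small capacity violation [8]. These models have no compression.

The closest works are [1] and its companion [2]. We differ from [1] in the quantity approximated and in allowing a small excess of energy. The paper [2] minimizes energy under a quality constraint by spatial branch-and-bound, without a polynomial time bound.

With fixed compression ratios, the problem is a budgeted generalized assignment problem. Shmoys–Tardos rounding [9] may then double a cache's load. Approximation schemes are known for multiple knapsack [10] and for makespan on identical machines with tree restrictions [11, 12]. Our problem combines unequal capacities, costs that depend on location, and sizes that change along a route.

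We borrow the rounding of [9], the counting of $O(\log N)$ units over $O(\log N)$ classes from [10], shifted grids [13], balanced tree hierarchies [14], and greedy packing of divisible sizes [15]. Theorem 4 adapts a gadget from [16]. The main new ingredient is the structure of multi-hop compression established in Sections 4.2–4.4.

## 3 Model

The network is a tree with $N$ nodes, rooted at the sink. Write $u\preceq v$ if $v$ is on the path from $u$ to the sink, and say that $v$ is at or above $u$. Each leaf $k$ is the source of one item, also called $k$. All data are rational and encoded in binary.

| Notation | Meaning |
|---|---|
| $y_k>0,\ R_k\ge1$ | size of item $k$ and number of requests for it |
| $\omega_k\ge0$ | energy per cached bit of item $k$ |
| $\alpha_w,\beta_w\ge0,\ c_w>0$ | per-bit reception, transmission and compression costs at $w$ |
| $l_w\ge0$ | per-bit latency from $w$ to its parent, zero at the sink |
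| $S_v\ge0$ | cache capacity at $v$ |

### 3.1 Compression and Caching Costs

A *plan* $\pi$ for item $k$ chooses a ratio $\delta_w\in(0,1]$ at each node of its path, and at most one cache node $v$ on that path. Node $w$ receives volume $x_w^-$ and outputs $x_w=\delta_wx_w^-$, starting from $x_k^-=y_k$. One pass through $w$ consumes

$$e_w=\alpha_wx_w^-+\beta_wx_w+c_wx_w^-(1/\delta_w-1).$$

The last summand is the *compression term*. It is at least $c_w(x_w^--x_w)$.

Nodes up to the cache process the item once, and higher nodes process it for every request:

$$\mathrm{en}(\pi)=\sum_{w\preceq v}e_w+\omega_kx_v+R_k\sum_{w\succ v}e_w. \tag{1}$$

All such sums run over the item's path. An uncached plan consumes $R_k\sum_we_w$.

### 3.2 Latency Performance

A request incurs delay on the links above the cache, so

$$\mathrm{lat}(\pi)=R_k\sum_{w\succeq v}l_wx_w .$$

For an uncached plan, the sum covers the whole path.

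### 3.3 Optimization

A *solution* consists of one plan per item. The *load* of $v$ is the total volume cached there. A solution is *feasible* if each load is at most the capacity. Targets $(L,W)$ are *achievable* if some feasible solution has total latency at most $L$ and total energy at most $W$. Put $Q=\sum_kc_ky_k$.

**Theorem 1.** *For each fixed $\varepsilon>0$ there is a deterministic polynomial-time algorithm with the following property. Given a tree instance and $L,W>0$, it either correctly reports that $(L,W)$ is not achievable, or returns a feasible solution with*

$$\text{latency}\le(1+\varepsilon)L,\qquad \text{energy}\le(1+\varepsilon)W+\varepsilon Q .$$

**Corollary 2.** *Fix $\varepsilon>0$ and $\kappa\ge1$. Consider a tree instance with $c_k\le\kappa(\alpha_k+\beta_k)$ at every source. Assume that feasible solutions of energy at most $W$ exist, and let $L^*$ be their infimum latency. Given $L_0>0$ in binary, one can find in polynomial time a feasible solution with latency at most $\max\{L^*,L_0\}$ and energy at most $(1+\varepsilon)W$.*

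### 3.4 Complexity Analysis

**Theorem 3.** *Unless P = NP, no polynomial-time algorithm, given achievable targets on a tree, always returns a feasible solution with any one of the following guarantees:*

1. *latency at most $2^NL$ and energy at most $2^NW$;*
2. *latency at most $2^NL$ and energy at most $W$, even for $\kappa=1$;*
3. *the bounds of Theorem 1, in time also polynomial in $1/\varepsilon$.*

*Proof.* Take an instance of the strongly NP-hard 3-Partition problem [18], with integers $y_k$ summing to $mB$. Build a path of $m$ caches of capacity $B$. Attach the sources, which have capacity zero, to its lowest node. Links leaving sources have latency 1, and the others have latency 0. Set $c_w=R_k=1$ and $\alpha_w=\beta_w=\omega_k=0$.

A yes-instance has a solution of zero latency and zero energy. In a no-instance, every assignment of all the uncompressed items to the caches overflows by at least one bit. A feasible solution must remove the excess by compression or send it uncached, and either costs at least 1 per bit. Hence latency plus energy is at least 1.

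Taking $L=W=2^{-N-2}$ proves (1), and also (3) with $\varepsilon=1/(4mB)$. For (2), set $\alpha_k=1$ at the sources and $W=mB$. This leaves no energy for compression. ∎

The model also makes sense on a general network in which each item has a prescribed route to the sink.

**Theorem 4.** *For some $\varepsilon_0>0$, meeting the guarantee of Theorem 1 with $\varepsilon=\varepsilon_0$ on general networks is NP-hard, even with $\kappa=1$ and routes of three links.*

*Proof.* Consider 3CNF formulas with $m$ clauses, three distinct variables per clause, and five occurrences of each variable. For some $\vartheta>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least $\vartheta m$ clauses [17].

Give each literal a cache of capacity 5 and each clause a cache of capacity 2. Each variable has an item of size 5, routed from its own source through its two literals to the sink. Each occurrence has an item of size 1, routed in the same way through its literal and its clause. Sources and the sink have capacity zero. Use the costs and latencies of Theorem 3(2), with $L=1$ and $W=Q=6m$.

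Given a satisfying assignment, cache each variable item at its false literal. For each clause, cache one true occurrence at its literal and the other two at the clause. This meets the targets.

Conversely, take any placement of the uncompressed items in these caches. Declare a literal false if it holds its variable item. Each violated clause either overfills its own cache or puts an occurrence in an already full literal cache. In a no-instance, the total overflow is therefore at least $\vartheta m$.

As before, latency plus energy is then at least $6m+\vartheta m$. The guarantee bounds this sum by $2+6m+12\varepsilon_0m$, which is smaller for $\varepsilon_0=\vartheta/13$ and large $m$. ∎

### 3.5 Relation to the Earlier Formulation

Equation (1) is the energy of [2, Eqs. (2)–(3)] and of the worked example in [1], with $\omega_k=w_{ca}T+(R_k-1)\varepsilon_{kT}$ in their notation. Equation (2) of [1] differs from that example by charging the cache node's processing to every request.

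The program optimized in [1] goes further and charges *all* nodes $R_k$ times. Every solution of that program is feasible here, with the same latency and no more energy. Thus our benchmark $L^*$ is at most its optimum. Our output need not satisfy its more conservative energy bound.

If all $R_k$ equal a common $R$, that program is itself an instance of ours: set $R_k=1$ and multiply $\alpha,\beta,c,l$ by $R$. The tabulated simulation parameters of [1] have equal request rates and satisfy Corollary 2 with $\kappa=1$.

## 4 Approximation Algorithm

We first price cache space and reserve a little of it for plans that can be accommodated cheaply. The remaining plans compress substantially only a bounded number of times before their cache, and all such compressions follow a common rule. This separates the items into groups with few kinds of traffic on any edge. A dynamic program then finds the placement.

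Assume that $(L,W)$ is achievable and that $1/\varepsilon$ is a sufficiently large integer. Measure latency in units of $L$ and energy in units of $W+Q$, so that $\sum_kc_ky_k\le1$. Let $C(\pi)=(\mathrm{lat}(\pi),\mathrm{en}(\pi))$, with coordinate sum $|C(\pi)|$. Let $C^*\le(1,1)$ be the target vector in these units.

It suffices to find a feasible solution costing at most $C^*+O(\varepsilon)$ in each coordinate. The notation $O(\cdot)$ hides absolute constants, while $O_\varepsilon(\cdot)$ may depend on $\varepsilon$. Logarithms are base 2.

### 4.1 Properties of the Problem Formulation

A *lift* moves a plan's cache upward and keeps its ratios. It increases neither the stored volume nor either cost.

A *squeeze at $w$ by $\lambda\ge1$* divides the outputs of $w$ and of all higher nodes by $\lambda$. The only cost term that can grow is $e_w$. It grows by at most $(\lambda-1)h_w$, where

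$$h_w=c_w(x_w^-)^2/x_w .$$

The compression term equals $(1-\delta_w)h_w$. At a source, $h_k\le e_k+c_ky_k$.

The next two lemmas are routine and are proved in the appendix.

**Lemma 5.** *In polynomial time one can list plans $\mathcal P_k$ for each item such that some choice $\pi_k^*\in\mathcal P_k$ costs at most $C^*+O(\varepsilon)$ and has loads at most $(1+O(\varepsilon))S_v$.*

Enlarge the capacities by this factor and keep the notation $S_v$. Section 5 undoes the enlargement. A plan *fits* if it is uncached or $x_v\le S_v$. Discard listed plans that do not fit, and note that $\sum_k|C(\pi_k^*)|\le3$.

**Lemma 6** (after [9]). *A fractional assignment of jobs to plans can be decomposed in polynomial time into polynomially many integral assignments, as a convex combination. In each, the load of a cache is at most its fractional load plus the largest volume placed there.*

### 4.2 Linear Relaxations

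**Lemma 7.** *One can compute weights $F_k\ge1/N$ with $F:=\sum_kF_k\le9/\varepsilon^2$, and fallback plans $\phi_k$ with $|C(\phi_k)|\le\varepsilon F_k$. Together, the fallback plans use at most $\varepsilon S_v$ of each cache.*

*Proof.* Minimize $\sum|C|$ over fractional choices from the lists, subject to the capacities. Lemma 6 gives an integral choice with $\sum|C|\le3$ and loads at most $2S_v$.

Squeeze each cached plan at its source by $2/\varepsilon$, and call the resulting plans $\phi_k$. Their loads are at most $\varepsilon S_v$, and $\sum_k|C(\phi_k)|\le(2/\varepsilon)(3+1)$. Set $F_k=1/N+|C(\phi_k)|/\varepsilon$. ∎

Define

$$\gamma=\varepsilon^3,\qquad n_0=(1/\gamma+2)^2,\qquad K=n_0/\gamma^3,\qquad \eta=\gamma/(2K),\qquad D=2/\eta .$$

An error of $O(\gamma F)$ is $O(\varepsilon)$.

Extend each list by the lifts of its plans and by their squeezes by $2K$ at one node, keeping those that fit. A *claim* is a triple $(k,i,j)$ with integers $0\le i,j\le1/\gamma+1$. A plan in the extended list of $k$ *serves* this claim if $C(\pi)\le\gamma F_k\cdot(i,j)$.

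Consider the following linear program. Each claim is assigned, to total extent at most 1, to plans that serve it. It earns $F_k$ per unit assigned. The load of $v$ is limited to $\gamma^2S_v$, and total earnings are maximized.

The dual has variables $\nu\ge0$ for the claims and *prices* $\mu_v\ge0$ for the caches. It requires $\nu+\mu_vx_v\ge F_k$ for each plan serving a claim, with no price term for uncached plans. Fix optimal primal and dual solutions. Their value is at most $n_0F$, so

$$\sum_v\mu_vS_v\le\gamma KF. \tag{2}$$

The *rent* of a plan is $\mu_vx_v/F_k$, or zero if it is uncached. A claim is *granted* if some plan of rent below 1 serves it. Such a claim has $\nu>0$, so it is fully assigned by complementary slackness.

Apply Lemma 6 to the granted claims and draw an assignment from the decomposition. Each granted claim now has a *reserved plan*. Call $v$ *closed* if it receives a reserved plan of volume above $\gamma S_v$, and *open* otherwise. By Markov's inequality, $v$ is closed with probability at most $\gamma$. The reserved load is at most $2\gamma S_v$ in an open cache and $(1+\gamma^2)S_v$ in a closed one.

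For $\pi\in\mathcal P_k$ with $|C(\pi)|\le F_k$, *its claim* is the least $(k,i,j)$ with $C(\pi)\le\gamma F_k\cdot(i-1,j-1)$. Such a plan is:

- *covered* if its claim is granted, in which case the reserved plan costs at most $2\gamma F_k$ more in each coordinate;
- *live* if it is not covered and has rent at most $K$.

Neither notion depends on the random draw.

**Lemma 8.** *A live plan is cached, say at $v$. It and all its fitting lifts have rent at least 1. Moreover, $h_w>\eta F_k$ for all $w\preceq v$, and $\sum_{w\preceq v}(1-\delta_w)\le1/\eta$.*

*Proof.* The plan and its fitting lifts serve its claim, which is not granted. This proves the first two assertions.

Suppose $h_w\le\eta F_k$ for some $w\preceq v$. A squeeze at $w$ by $2K$ adds at most $\gamma F_k$ energy and reduces the rent to at most $1/2$. The claim would then be granted, a contradiction. The last assertion follows from $\sum_{w\preceq v}(1-\delta_w)h_w\le F_k$. ∎

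### 4.3 Separating the Items

Define the *levels* $p_w=\log(x_w/F_k)$ and $p_w^-=\log(x_w^-/F_k)$, the *drop* $d_w=p_w^--p_w$, and $b_w=-\log c_w$. Then

$$\log(h_w/F_k)=2p_w^--p_w-b_w. \tag{3}$$

By Lemma 8, a live plan has the following properties at the nodes up to its cache.

- **(a)** At most $D$ drops are at least 1, and the others sum to at most $D$. This uses $\log(1/\delta)\le2(1-\delta)$ on $[1/2,1]$.
- **(b)** $b_w\le p_w^-+d_w+D$.
- **(c)** If $d_w\ge1$, then $\eta<h_w/F_k\le2$. Hence $|p_w-(2p_w^--b_w)|\le D$ and $b_w\ge p_w^-+d_w-1$.

Thus a substantial compression approximately applies the map $p\mapsto2p-b_w$, which is the same for all items. We use this map to color items and caches.

Choose a power of two $P\ge D/\gamma$, an integer $J>D$ with $(1-1/P)^J\le\gamma$, and an integer

$$\Gamma\ge(J+1)2^{J+3}(3D+\log K)/\gamma .$$

Make three random choices.

1. Draw $r$ uniformly from $\{1,\dots,\lceil D/\gamma\rceil\}$, and put $\Delta=\Gamma^r$.
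2. Draw $s$ uniformly from $\{0,\dots,\Delta-1\}$. Let $[p]=\lfloor(p-s)/\Delta\rfloor$ be the *cell* of $p$.
3. Independently of $r$ and $s$, mark each node with probability $1/P$. The marks need only be $J$-wise independent.

A *point* $(w,p)$ is a level at the output of $w$. Its *walk* visits the higher nodes $u$ in order. At $u$ it:

- **passes**, keeping $p$, if $[b_u]\le[p]$;
- **jumps**, replacing $p$ by $2p-b_u$, if $[b_u]\ge[p]+2$ and $u$ is unmarked;
- otherwise **stops**, giving the starting point the *color* $(u,[p])$.

A walk that leaves the sink gives the color $(\top,[p])$. A walk that makes $J$ jumps is abandoned and gives no color.

The color of item $k$ is that of the walk entering its source at level $\log(y_k/F_k)$. The color of a cache with $\mu_v>0$ is that of $(v,-\log\mu_v)$.

A live plan with cache $v$ is *retained* if $v$ is open and one color is shared by its item, by $v$, and by all its points $(w,p_w)$ with $w\preceq v$.

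**Lemma 9.** *Two points at the same node with the same color differ in level by less than $\Delta$. Each live plan is retained with probability at least $1-6\gamma$.*

*Proof.* Two walks of the same color end at the same node in the same cell. At each earlier node, both pass, both jump, or only the lower one jumps. Jumps decrease the level, so none of these cases reduces the distance between the walks. This proves the first assertion.

Fix a live plan with cache $v$. Call a drop *short* if it is at most $\Delta/\Gamma$, and *long* if it is at least $3\Delta$. Drops below 1 are always short. Any other drop is neither short nor long for at most two values of $r$. By (a), except with probability $2\gamma$, every drop up to $v$ is short or long. Fix such an $r$. The short drops sum to at most $2D\Delta/\Gamma$.

Define a *reference walk* that enters the source at level $q_0=\log(y_k/F_k)$. Up to $v$, it jumps exactly at the long drops. Above $v$, it jumps at $u$ exactly when $b_u$ exceeds its current level by more than $\Delta$. It ends at the sink or after $J$ jumps. Its jump nodes and successive levels $q_0,q_1,\dots$ depend on neither $s$ nor the marks.

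Put $\sigma=(3D+\log K)\Delta/\Gamma$. Each of the following events fails with probability at most $\gamma$:

- every $q_i$ is farther than $2^{J+1}\sigma$ from all cell boundaries;
- no node with a long drop is marked;
- if the reference walk makes $J$ jumps, one of its jump nodes is marked;
- $v$ is open.

Assume that all four hold. By (c) and induction, after $i$ long drops the plan's level is within $(2^{i+1}-1)\sigma$ of $q_i$. Also $|p_v+\log\mu_v|\le\log K$, because the rent lies in $[1,K]$.

Hence every walk in the definition of retention starts within $2^{i+1}\sigma$ of the current $q_i$. A common jump doubles this distance. As long as such a walk jumps together with the reference walk, it therefore stays in the cell of the current $q_i$.

At a short drop, (b) gives $b_w\le q_i+2^{i+1}\sigma$, so all these walks pass. At a long drop, (c) gives $b_w\ge p_w^-+2\Delta$, so they all jump.

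Above $v$, the walks share a cell and so make identical decisions. If they pass $u$, then $b_u<q_i+\Delta$. If they jump at $u$, then $b_u>q_i+\Delta$. They thus follow the reference walk until they end together. The third event ensures that they end with fewer than $J$ jumps, so they give the same color. ∎

### 4.4 Transformation of the Plans

We convert each retained plan into a *mode*, which is a plan with a canonical cache node from which it can be lifted.

Let the *anchor* $a_k$ be the lowest cache node among the retained plans of $k$. Define

$$\rho(w)=\sum_{u\succeq w}l_u+\sum_{u\succ w}(\alpha_u+\beta_u).$$

If a plan is cached at or below $t$ and outputs $x$ at $v\succeq t$, then

$$|C|\ge R_kx\,(\rho(t)-\rho(v)). \tag{4}$$

Take a retained plan with cache $v$ and stored volume $x$. Modify it in four steps.

**Step 1.** Split the nodes $a_k\prec w\preceq v$ into *runs*, starting from below. A run is the longest stretch whose ratios multiply to at least $1-\gamma$, or a single node if there is no such stretch. Two consecutive runs have $\sum(1-\delta_w)>\gamma$. By Lemma 8, there are at most $n_1=2/(\eta\gamma)+1$ runs.

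Perform each run's entire compression at its *pivot*, a node of least $c_w$ in the run. Since a compression term equals $c_w(x_w^--x_w)/\delta_w$, costs grow by a factor of at most $1/(1-\gamma)$.

**Step 2.** Cancel the compression at each pivot whose ratio exceeds $1-\gamma/n_1$, and keep all other ratios. Volumes and costs grow by a factor of at most $1/(1-\gamma)$.

**Step 3.** For each surviving pivot $w$, round $c_w$ up to a power $\bar c_w$ of $1+\gamma$. Working upward, move its compression to the lowest node $u$ with $c_u\le\bar c_w$ that is strictly above the previously moved compression. For the first pivot, search strictly above $a_k$.

By induction, no compression moves upward. Thus volumes do not grow, and compression terms grow by a factor of at most $1+\gamma$. Let $u_1$ be the new position of the last compression, or $a_k$ if there is none.

**Step 4.** Let $\theta$ be the largest power of two not exceeding $\gamma F_k/(R_kx)$. Let $u_2$ be the lowest node from $a_k$ to $v$ with

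$$\rho(u_2)\le\theta\lceil\rho(v)/\theta\rceil .$$

Move the cache down to the *release node* $u=u_1\vee u_2$, where $\vee$ denotes the higher node. The output volume is constant from $u$ to $v$ and at most $2x$. The move therefore costs at most $2R_kx\theta\le2\gamma F_k$.

The resulting mode costs $O(\gamma F_k)$ more than the original plan. Round its stored volume up to a *size* $m2^j$, with $m\in\{1,1+\gamma,\dots,2-\gamma\}$ and $j\in\mathbb Z$. The size lies in $[x,(1+3\gamma)x]$.

Let $i=\lfloor\log(x/F_k)\rfloor$. The mode's *type* is $\tau=(\text{color},i,m)$, and its *mass* is $m2^{j-i}\in[F_k,3F_k]$.

**Lemma 10.** *Fix a color and a node $t$. Over all retained plans of that color with $a_k\preceq t\preceq v$, the pair $(\tau,u\vee t)$ takes $O_\varepsilon(1)$ values.*

*Proof.* Levels and the quantities $h_w$ refer here to the unmodified plans.

*Types.* Take the plan under consideration with the highest cache. By (a), its levels up to that cache lie in $D+1$ intervals of length $D$. By Lemma 9, all the plans have their levels, from $t$ to their own caches, in one set $I$ consisting of $D+1$ intervals of length $D+2\Delta$. Hence there are $O_\varepsilon(1)$ types.

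*Nodes $u_1\succ t$.* Every surviving pivot satisfies

$$\eta F_k<h_w\le2n_1F_k/\gamma .$$

For a one-node run, the upper bound follows from $(1-\delta_w)h_w\le F_k$. For a longer run with input $z$, the compression terms total at least $c_wz\gamma/n_1$, while $h_w\le c_wz/(1-\gamma)$.

If $w\succ t$, then $p_w^-,p_w\in I$. Equation (3) then leaves $O_\varepsilon(1)$ possible values of $\bar c_w$.

A compression placed strictly above $t$ in Step 3 comes from a pivot strictly above $t$. The first one occupies the lowest node strictly above $t$ that meets its threshold $\bar c_w$. Each later position is determined by the previous position and its own threshold. So $u_1$ is determined by a word of length at most $n_1$ over $O_\varepsilon(1)$ thresholds.

*Nodes $u_2\succ t$.* Such a node is determined by the number $g=\theta\lceil\rho(v)/\theta\rceil$, which lies in $[\rho(v),\rho(t))$. Fix $i$ and put $R_0=K2^{2\Delta+3}/\eta$.

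For a given plan, let $x_w^0$ denote the volumes of a retained plan of the same item that is cached at $a_k$. We claim that $x_v^0\ge x/K$. This is clear if $x_v^0\ge x$. Otherwise its lift to $v$ fits, and Lemma 8 gives $\mu_vx_v^0\ge F_k\ge\mu_vx/K$. By (4),

$$\rho(t)-\rho(v)\le KF_k/(R_kx)<2K\theta/\gamma .$$

Among plans with $R_k\le R_0$, the number $\theta$ takes $O(\log R_0)$ values. Each allows $O(K/\gamma)$ values of $g$.

Now suppose $R_k>R_0$. Let $v^\circ$ be the highest cache among the plans under consideration with this $i$. The corresponding plan has level at least $i$ at $v^\circ$. By Lemma 9, its level at $v$ is below $i+1+\Delta$. Lemma 8 and (3) therefore give

$$c_w>\eta\,2^{-i-2\Delta-2}\qquad(v\prec w\preceq v^\circ).$$

The plan with volumes $x^0$ pays its compression terms at these nodes $R_k$ times, and it costs at most $F_k$. Hence

$$x_v^0-x_{v^\circ}^0\le\frac{F_k2^{i+2\Delta+2}}{\eta R_k}\le\frac{x}{2K}.$$

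Thus $x^0_{v^\circ}\ge x/(2K)$. By (4), the length $\lambda=\rho(t)-\rho(v^\circ)$ satisfies $0<\lambda<4K\theta/\gamma$.

All these values $g$ lie in $[\rho(v^\circ),\rho(t))$. They are all multiples of the least power of two exceeding $\gamma\lambda/(4K)$. So there are $O(K/\gamma)$ of them. ∎

### 4.5 The Dynamic Program

A *label* is a triple $(\tau,j,u)$. Order labels by

$$(\tau,j,u)\le(\tau,j',u')\iff j\le j'\ \text{ and }\ u\preceq u' .$$

Labels of different types are incomparable. A mode is labeled by its type, size exponent and release node.

A *slot* in an open cache $v$ has a label $(\tau,j,v)$, where $\tau$ has the color of $v$. Its size is $m2^j$ and its mass is $m2^{j-i}$. Only masses in $[1/N,3F]$ are needed, which leaves $O_\varepsilon(\log N)$ exponents per type.

A *selection* gives each item a mode, a reserved plan or its fallback. It also gives each open cache slots of total size at most $(1+3\gamma)S_v$. Its cost is the total cost of the items' choices. Let $X$ and $Y$ be the measures on labels given by the masses of the chosen modes and slots.

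For a signed measure $Z$, put

$$\|Z\|=\max\{Z(U):U\text{ upward closed, possibly empty}\}.$$

This function is subadditive, though not symmetric. By max-flow min-cut, $\|X-Y\|$ is the mass left over by a maximum fractional matching of $X$ into $Y$ along the order. In particular, $\|\cdot\|$ is computable in polynomial time.

**Lemma 11.** *For some outcome of the random choices, there is a selection of cost at most $C^*+O(\varepsilon)$ with the following property. Each chosen mode comes from $\pi_k^*$ and has its own slot, of equal type and size, at the cache of $\pi_k^*$. There are no other slots.*

*Proof.* Use the reserved plan if $\pi_k^*$ is covered, and its mode if it is retained. This adds $O(\gamma F)$ to the cost, and the slots fit. Give every other item its fallback. There are three kinds of such items.

- Items with $|C(\pi_k^*)|>F_k$ have total fallback cost at most $3\varepsilon$.
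- Items whose rent exceeds $K$ have total weight at most $\sum_v\mu_vS_v/K\le\gamma F$, by (2).
- Items whose plan is live but not retained have expected total weight at most $6\gamma F$, by Lemma 9.

Choose an outcome in which the last weight is at most its expectation. ∎

**Lemma 12.** *For that outcome, one can find in polynomial time a selection of cost at most $C^*+O(\varepsilon)$ with $\|X-Y\|\le12\gamma F$.*

*Proof.* **The auxiliary tree.** Take one copy of the network for each item color. An open cache is present only in the copy of its own color. Attach each item that has a mode as a new leaf at $a_k$ in its copy.

Join the copies and the remaining items by dummy nodes. Replace the child edges of each node by a binary tree of dummy nodes. This gives a tree $H$ of size $O(N^2)$ and maximum degree 3.

For an edge $e$ within a copy, let $t(e)$ be the lowest original node at or above its upper end. The *ports* of $e$ are the pairs in Lemma 10 for that color and $t(e)$. Other edges have no ports.

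Split $H$ recursively at edges into connected *clusters*, down to single vertices. This can be done with $\Lambda=O(\log N)$ levels and at most four boundary edges per cluster (see the appendix). Let $n_2=O_\varepsilon(1)$ bound the number of ports on a cluster's boundary. For a cluster $A$, set

$$M(A)=3\sum_{\text{items }k\in A}F_k+3\sum_{\text{caches }v\in A}\mu_vS_v,\qquad \xi(A)=\frac{\gamma M(A)}{K\Lambda}.$$

By (2), $M(H)\le6KF$. Hence $\sum_A\xi(A)\le6\gamma F$.

**States.** A *state* of $A$ is a difference $Z_A=Z_A^+-Z_A^-$ of nonnegative measures, each of mass at most $M(A)$. Their values are multiples of $\xi(A)/n_2$. They are supported on labels $(\tau,j,u)$ for which $(\tau,u)$ is a boundary port.

Each measure distributes $O_\varepsilon(\log N)$ units over $O_\varepsilon(\log N)$ labels. So a cluster has $2^{O_\varepsilon(\log N)}$ states, which is polynomial in $N$. The only state of $H$ is zero.

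We seek a selection and states satisfying four conditions.

1. If $A$ is a single item whose choice has measure $X_k$, then $\|X_k-Z_A\|\le\xi(A)$. Here $X_k=0$ unless a mode is chosen.
2. If $A$ is a single cache $v$ with slot measure $Y_v$, then $Z_A^+=0$, all labels of $Z_A^-$ have node $v$, and $\|Z_A^--Y_v\|=0$.
3. Any other single vertex has state zero.
4. If $A$ splits into $A_1$ and $A_2$, then $\|Z_{A_1}+Z_{A_2}-Z_A\|\le2\xi(A)$.

Telescoping and subadditivity then give $\|X-Y\|\le2\sum_A\xi(A)\le12\gamma F$.

**Computation.** Call the mass at exponents at least $j$, for a fixed type and node, a *tail*. Condition 2 asks that the tails of $Y_v$ dominate those of $Z_A^-$.

To test it, process the exponents of each type in decreasing order, adding the fewest slots that cover the current tail. Smaller sizes divide larger ones, so by induction this minimizes every tail of $Y_v$. It therefore minimizes the total size, which we compare with $(1+3\gamma)S_v$.

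Round each item's latency up to a multiple of $\varepsilon/N$. For every cluster, state and total rounded latency up to 3, compute the least energy subject to conditions 1–4. Enumerating pairs of entries for the two parts does this in polynomial time.

**Existence.** It remains to give states for the selection of Lemma 11. Follow each chosen mode through $H$, from its item to its slot. On edge $e$, give it the label $(\tau,j,u\vee t(e))$. These labels are nondecreasing. They begin with the mode's label and end with the slot's label.

Define $Z_A^*$ as follows. A mode whose path starts in $A$ and ends outside contributes its mass at its exit label. A mode whose path starts outside and ends in $A$ contributes minus its mass at its entry label. Other modes contribute nothing.

The positive part has mass at most $M(A)$. So does the negative part, since a mode has mass at most $3F_k\le3\mu_vx$ and the plans $\pi_k^*$ respect the capacities.

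In $Z_{A_1}^*+Z_{A_2}^*-Z_A^*$, each mode contributes either nothing, or its mass at one label minus its mass at a later label on its path. Hence $\|Z_{A_1}^*+Z_{A_2}^*-Z_A^*\|=0$.

For each port, round the tails of the positive and negative parts down to multiples of $\xi(A)/n_2$. This gives a state $Z_A$. An upward closed set meets the labels of each port in a final segment, so

$$\|Z_A-Z_A^*\|\le\xi(A),\qquad \|Z_A^*-Z_A\|\le\xi(A).$$

Conditions 1 and 4 follow, using $\xi(A_1)+\xi(A_2)=\xi(A)$. Condition 2 holds because tails were rounded down. Condition 3 is immediate. ∎

### 4.6 Rounding

**Lemma 13.** *In any selection, all modes except a set of total mass $\|X-Y\|$ can be packed whole, in polynomial time, into slots with labels at least their own. Several modes may share a slot, up to its size.*

*Proof.* Treat each type separately, so that mass is proportional to size. Choose a slot, at a node $v$, with no remaining slot strictly below it. Insert compatible modes in decreasing order of size. By divisibility, this either fills the slot exactly or exhausts the compatible modes.

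Some maximum fractional matching fills this slot in the same way. Any remaining slot compatible with one of these candidate modes is at or above $v$. Among the candidates, a smaller mode can therefore use every slot that a larger one can.

If part of a greedily chosen mode is missing from our slot, move it into free space there, or exchange it for an equal amount of an unchosen mode. The unchosen mode is no larger, so the matched mass does not decrease.

Remove the slot and its contents, and apply induction. ∎

## 5 Performance Guarantees

*Proof of Theorem 1.* The random choices have polynomially many outcomes. Lemma 6 gives polynomially many assignments, and $(r,s)$ has $O_\varepsilon(1)$ values. The marks can be generated by evaluating a random polynomial of degree below $J$ over the smallest binary field with at least $\max\{N,P\}$ elements. Walks are computed exactly on the rationals $2^p$, with at most $J$ squarings.

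For each outcome, compute a selection by Lemma 12 and pack it by Lemma 13. Lift each packed mode to its slot's cache, which increases neither its cost nor its stored volume. Give the unpacked items their fallbacks.

For the outcome of Lemma 11, the unpacked items have total weight at most $12\gamma F$. The total cost is therefore at most $C^*+O(\varepsilon)$.

An open cache holds at most $(1+3\gamma)S_v$ in slots, $2\gamma S_v$ in reserved plans and $\varepsilon S_v$ in fallbacks. A closed cache holds at most $(1+\gamma^2+\varepsilon)S_v$. Thus every load is at most $\lambda=1+O(\varepsilon)$ times the original capacity.

Squeeze every cached plan at its source by $\lambda$. The solution becomes feasible and its latency does not grow. Its energy grows by at most

$$(\lambda-1)\sum_k(e_k+c_ky_k)=O(\varepsilon).$$

Starting with $\varepsilon$ smaller by an absolute factor gives the stated bounds. The algorithm returns a solution that passes a direct check of feasibility and of these bounds. If a construction fails or no outcome passes, the targets are not achievable. ∎

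*Proof of Corollary 2.* Every plan satisfies $h_k\le4\kappa e_k$ at its source. If $\delta_k\le1/2$, then $h_k$ is at most twice the compression term. Otherwise,

$$h_k<2c_ky_k\le2\kappa(\alpha_k+\beta_k)y_k\le4\kappa e_k .$$

Since $c_ky_k\le h_k$, it follows that $Q\le4\kappa W$.

Run Theorem 1 with accuracy $\varepsilon'$ and targets $L=L_0(1+\varepsilon')^i$, for $i=0,1,\dots$, until it returns a solution. This happens no later than the first target exceeding $L^*$. There are polynomially many trials, because $L^*$ is at most the latency without compression or caching. The solution has latency at most $(1+\varepsilon')^2\max\{L^*,L_0\}$ and energy at most $(1+O(\kappa\varepsilon'))W$.

Now squeeze every plan at its source by $(1+\varepsilon')^2$. This divides the latency by that factor and multiplies the energy by at most $1+O(\kappa\varepsilon')$. Take $\varepsilon'$ to be a small constant times $\varepsilon/\kappa$. ∎

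## 6 Conclusion

On every tree, the latency of joint compression and caching can be brought within $1+\varepsilon$ of any achievable positive target, using $\varepsilon(W+Q)$ extra energy and no extra storage. Unless P = NP, some extra energy is necessary and the result fails on general networks.

Two questions remain open. One is whether the running time can be reduced to $f(\varepsilon)$ times a fixed polynomial. The other is whether a scheme exists for the conservative energy bound of [1] with unequal request rates. There the map of Section 4.3 depends on the item, and our coloring does not apply.

## Appendix

*Proof of Lemma 5.* Choose a positive rational $x_{\min}\le\min_ky_k$ of polynomial bit length with two properties. First, $Nx_{\min}\le\varepsilon S_v$ whenever $S_v>0$. Second, adding $x_{\min}$ to all volumes of any solution raises its linear cost terms by at most $\varepsilon$ in total.

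Take a solution that meets the targets, and replace each volume $x$ by $\max\{x,x_{\min}\}$. No compression term grows. Next, round every ratio up to a power of $(1+\varepsilon/N)^{-1}$. Volumes and cost terms grow by a factor of at most $e^\varepsilon$. Each item's volumes now lie in a grid of polynomial size.

Round each latency term up to a multiple of $\varepsilon/N^2$, which adds at most $\varepsilon$ overall. For every item, cache choice, stored volume and rounded latency up to 3, list a least-energy plan on the grid. A shortest-path computation over triples (node, volume, accumulated rounded latency) finds it. Replacing each rounded plan by its listed counterpart proves the lemma. ∎

*Proof of Lemma 6.* At each cache, sort the assigned fractions by decreasing volume. Cut them into consecutive groups of total fraction 1, with the last group possibly smaller. Give each uncached job–plan pair a private group.

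This is a fractional bipartite matching that covers every job. By integrality of the bipartite matching polytope, it decomposes in polynomial time into polynomially many matchings that cover every job.

In any such matching, the volume taken from a group is at most the average volume of the preceding group. All groups after the first therefore contribute at most the fractional load. The first group contributes at most one plan. ∎

*The cluster hierarchy.* A tree of maximum degree 3 with $n\ge2$ vertices has an edge leaving at most $3n/4$ vertices on each side. Split a cluster with at most three boundary edges at such an edge. Each part then has at most four boundary edges.

If a cluster has four boundary edges, the subtree connecting them has two distinct branch vertices, because degrees are at most 3. Cutting between these vertices leaves three boundary edges on each part. At least every second split is therefore balanced, and the hierarchy has $O(\log N)$ levels. ∎
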